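\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Fill}{Fill}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\title{The Worst-Case Error Rate of Solomonoff's Predictor\\
on Random Points of Computable Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code for a stochastic source suggests a way of guessing its symbols:
pick the one that is cheapest to encode. D\k{e}bowski and Steifer
showed, under a mild condition, that a computable predictor obtained in
this way from a computable universal measure attains the optimal error
rate $u_P$ on all Martin-L\"of random points of every stationary ergodic
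measure $P$ over a finite alphabet. Here a code is universal if it
attains the entropy rate on all such points. We determine what remains
of this theorem when the universal code is only a left-c.e.\
semimeasure. The error rate is then at most $u_P+v_P$, where $v_P$ is
the expected second largest conditional probability of a symbol given
the infinite past. For every computable stationary ergodic $P$ and every
version of Solomonoff's a priori semimeasure, this bound is sharp. It is
approached by the lower error rate on Martin-L\"of random points, and by
the upper error rate even on weakly 2-random points. For a computable
binary source, the worst-case rate is thus exactly twice the optimal one.
\\
\textbf{Keywords}: algorithmic randomness; stationary ergodic processes;
universal prediction; a priori semimeasure; weak 2-randomness
\\
\textbf{MSC 2020}: 03D32, 62M20, 68Q30, 94A29
\end{abstract}

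\section{Introduction}

A forecaster reads symbols $X_1,X_2,\ldots$ emitted by a stationary
ergodic source $P$ and guesses each of them before it appears. Knowing
$P$, the forecaster would choose the most probable continuation and err
with a limiting frequency $u_P$, which almost surely cannot be lowered
\cite{Algoet}. Not knowing $P$, the forecaster may replace it by a
measure $R$ that compresses every stationary ergodic source to its
entropy rate.

D\k{e}bowski and Steifer \cite{DS}, continuing the work of Ryabko
\cite{Ryabko}, justified this replacement on individual sequences.
Suppose that $R$ attains the entropy rate on all Martin-L\"of random
points of all stationary ergodic measures and that, uniformly,
\begin{align}
\label{Condition}
-\log R(x_{n+1}|x_1^n)=o\big(\sqrt{n/\ln n}\big).
\end{align}
If $R$ and the induced predictor are computable, then the error rate is
$u_P$ on all these points. Leshem \cite{Leshem} has recently built
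further computable predictors on this result.

The computability assumption leaves out the a priori semimeasure $M$ of
Solomonoff and Levin \cite{Solomonoff,ZL}, with which the framework of
\cite{DS} is explicitly contrasted. This semimeasure is only left-c.e.,
that is, approximable from below. Yet it compresses as well as any
computable measure, it satisfies (\ref{Condition}), and its predictor has
error rate $u_P$ almost surely. For computable sources it also obeys
strong bounds on the expected number of errors \cite{Hutter}. One may
therefore hope to extend the theorem to left-c.e.\ semimeasures. Failing
that, one may hope for an extension to weakly 2-random points, on which
every computable predictor inherits its almost sure error rate.

We will show that both extensions fail, and by exactly how much. Let
$v_P$ be the expected second largest conditional probability of the next
symbol given the infinite past. For every left-c.e.\ semimeasure with the
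above compression property and every stationary ergodic $P$, the upper
error rate on Martin-L\"of random points is at most
\begin{align}
\label{Value}
u_P+v_P.
\end{align}
If $P$ is computable, then for every version of $M$ and every way of
breaking ties, (\ref{Value}) is the supremum of the lower error rates on
Martin-L\"of random points. It is also the supremum of the upper error
rates on weakly 2-random points. For instance, take a coin that shows
heads with probability $0.7$. Always guessing heads gives $30\%$ of
errors on each of its Martin-L\"of random sequences, whereas Solomonoff's
predictor makes more than $59\%$ of errors on some of them.

The closest earlier results concern the convergence of conditional
probabilities. Hutter and Muchnik \cite{HM} constructed a particular
version of $M$ whose forecasts stay away from $1/2$ at a non-vanishing
fraction of positions of a Martin-L\"of random sequence of fair coin
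tosses. Lattimore and Hutter \cite{LH} showed that no universal mixture
converges on all Martin-L\"of random sequences. Neither statement
determines how often the guesses are wrong. One special case of our
result is classical. For the uniform measure, (\ref{Value}) equals $1$,
and the sequence that always takes the symbol least expected by $M$ is
Martin-L\"of random, see \cite[Section~4]{HM}. For a biased source this
diagonal sequence need not be random. To our knowledge, formula
(\ref{Value}) and the failure on weakly 2-random points are new.

The upper bound comes from applying the Ville inequality many times
along one sequence. The lower bound borrows three ideas. From \cite{HM}
we take the leftmost path on which $M/P$ stays below a threshold, and the
measure that fills the space to its left. To make an arbitrary $M$
imitate such a measure, we amplify a small gain by recursion, in the
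spirit of G\'acs's separation of monotone and a priori complexity
\cite{Gacs}. Weak 2-randomness is reached by the usual method of
shrinking effectively closed sets of positive measure, see \cite{DH}.

Section \ref{secPre} fixes the notation and collects standard tools.
Section \ref{secMain} treats left-c.e.\ universal codes (Subsection
\ref{secCoding}), the upper bound (Subsection \ref{secUpper}), the two
parts of the construction (Subsections \ref{secFill} and
\ref{secTrials}), and the exact worst-case rate (Subsection
\ref{secExact}).

\section{Preliminaries}
\label{secPre}

We use the setting of \cite{DS}, enlarged to semimeasures.

\subsection{Notation}

The alphabet $\X$ is totally ordered and has $D$ elements,
$2\le D<\infty$. Points are elements of $\X^{\mathbb{Z}}$, with
coordinates $X_n$ and shift $T$. The right half of a point $x$ is
$x_1x_2\ldots$. We write $\lambda$ for the empty string and
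$\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$. Prefixes and
extensions need not be proper. We put
$[\sigma]:=(X_1^{|\sigma|}=\sigma)$,
$[V]:=\bigcup_{\sigma\in V}[\sigma]$, $P(\sigma):=P([\sigma])$, and
$P(A|\sigma):=P(A\cap[\sigma])/P(\sigma)$. Logarithm $\log$ is binary.

For a distribution $p$ on $\X$, let $p_{(1)}\ge p_{(2)}$ be its two
largest values, counted with multiplicity. For a stationary ergodic $P$,
let $\pi_k$ be the conditional distribution of $X_1^k$ given
$X_{-\infty}^0$, and let $\pi:=\pi_1$. Define
\begin{align}
h_P:=\mean[-\log\pi(X_1)],\qquad
u_P:=1-\mean\pi_{(1)},\qquad
v_P:=\mean\pi_{(2)}.
\end{align}
We have $v_P\le u_P$, with equality for $D=2$. The three numbers are
either all positive or all zero. The continuous function
\[
\vartheta(p,a):=1-\max\{p(a)-p_{(2)},0\}/p_{(1)}\in[0,1]
\]
satisfies
\begin{align}
\label{Theta}
p(a)\vartheta(p,a)=\min\{p(a),p_{(2)}\},\qquad
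\mean\vartheta(\pi,X_1)=u_P+v_P.
\end{align}
When $P(\sigma a)>0$, we abbreviate
$\vartheta(\sigma a):=\vartheta(P(\cdot|\sigma),a)$. The error rate of a
predictor $f:\X^*\to\X$ is
\[
\err_N(f):=\frac1N\sum_{n=1}^N\mathbf{1}\{X_n\ne f(X_1^{n-1})\}.
\]

\subsection{Semimeasures and sorts of randomness}

A semimeasure is a function $R:\X^*\to[0,1]$ such that
$R(\sigma)\ge\sum_aR(\sigma a)$. It is left-c.e.\ if it is the limit of a
computable nondecreasing sequence of rational-valued semimeasures $R_t$.

\begin{Definition}[optimal semimeasure]
A left-c.e.\ semimeasure $M$ is optimal if for every left-c.e.\
semimeasure $R$ there is $c>0$ such that $M\ge cR$.
\end{Definition}

Optimal semimeasures exist \cite{ZL} and are strictly positive. They are
what we mean by versions of the a priori semimeasure.

\begin{Definition}[induced predictor]
A predictor $f$ is induced by $R$ if
$R(\sigma f(\sigma))=\max_aR(\sigma a)$ for all $\sigma$. Ties may be
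broken arbitrarily.
\end{Definition}

Let $s$ be a representation of $P$ in the sense of \cite{RS}. We only
need that $s$ computes $P$. An event is $s$-c.e.\ if it is the union of
an $s$-computably enumerable family of two-sided cylinders. A point is
\emph{$1$-$(s,P)$-random} if it avoids $\bigcap_jG_j$ for all uniformly
$s$-c.e.\ events $G_j$ with $P(G_j)\le2^{-j}$. It is \emph{weakly
$2$-$(s,P)$-random} if it does so whenever $P(G_j)\to0$. It is
$1$-$P$-random (Martin-L\"of random), or weakly $2$-$P$-random, if it has
the respective property for some representation $s$. For a computable $P$
the oracle can be omitted. Weakly $2$-random points are $1$-random.

Whenever we define an event using conditional probabilities, we tacitly
require that the conditioning strings have positive measure. This
requirement is $s$-c.e.\ and holds on all $1$-$P$-random points.

\subsection{Known effectivizations}

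\begin{Proposition}[three effective theorems]
\label{propKnown}
For a stationary ergodic $P$, the following hold on $1$-$(s,P)$-random
points.
\begin{enumerate}
\item (Borel-Cantelli; Solovay, see \cite{DH}.) Of uniformly $s$-c.e.\
events with summable probabilities, only finitely many occur.
\item (Birkhoff \cite{BDHMS,FGMN}.) If $G\ge0$ is an integrable
$s$-left-c.e.\ random variable, then
$\frac1N\sum_{n<N}G\circ T^n\to\mean G$.
\item (Shannon-McMillan-Breiman, SMB \cite{Hochman,Hoyrup}.) We have
$-\frac1n\log P(X_1^n)\to h_P$.
\end{enumerate}
\end{Proposition}

These relativized forms are stated in \cite{DS}. The next fact is a
variant of the effective Breiman theorem given there.

\begin{Proposition}[frequencies of forecasts]
\label{propFreq}
Let $P$ be stationary ergodic, $x$ be $1$-$P$-random, and $k\ge1$. The
empirical distributions of the pairs
\[
\big(P(X_{n+1}^{n+k}=\cdot\,|x_1^n),\;x_{n+1}^{n+k}\big),\qquad 0\le n<N,
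\]
converge weakly to the law of $(\pi_k,X_1^k)$. In particular, the upper
density of visits to a closed set is at most its probability.
\end{Proposition}
\begin{proof}
Let $\phi$ be a computable continuous function of such pairs with values
in $[0,1]$. Put $G_n:=\phi(P(X_1^k=\cdot\,|X_{-n+1}^0),X_1^k)$, with
$G_n:=0$ if the condition is null. The value of $\phi$ at the $n$-th pair
is $G_n(T^nx)$. Since $\sup_{n\ge j}G_n$ is $s$-left-c.e., the upper
limit of the averages is at most $\mean\sup_{n\ge j}G_n$. By martingale
convergence, this tends to $\mean\phi(\pi_k,X_1^k)$ as $j\to\infty$. The
same applies to $1-\phi$, and computable functions are uniformly dense
among continuous ones.
\end{proof}

\begin{Proposition}[Azuma inequality with a delay]
\label{propAzuma}
Let $r\ge1$, let events $E_n$ be determined by $X_1^{n+r}$, and let
$P(E_n|X_1^n)\le g_n(X_1^n)$ almost surely. Then for $\epsilon>0$,
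\begin{align}
\label{Azuma}
P\Big(\sum_{n=1}^N[\mathbf{1}_{E_n}-g_n(X_1^n)]>\epsilon N\Big)
\le\exp(-2\epsilon^2N/r).
\end{align}
\end{Proposition}
\begin{proof}
Let $Y_i$ be the sum of the $N_i$ terms with $n\equiv i\pmod r$.
Hoeffding's lemma \cite{Hoeffding}, applied conditionally term by term,
gives $\mean\exp(yrY_i)\le\exp(y^2r^2N_i/8)$ for $y>0$. By the H\"older
inequality, $\mean\exp(y\sum_iY_i)\le\exp(y^2rN/8)$. Apply the Markov
inequality with $y=4\epsilon/r$.
\end{proof}

Our constructions produce one-sided sequences. We turn them into points
as follows, the second claim being a form of Levin's criterion
\cite{Levin}.

\begin{Proposition}[lifting]
\label{propLift}
Let $y\in\X^{\mathbb{N}}$.
\begin{enumerate}
\item If $G$ is open and $P(G\cap[y_1^n])<P(y_1^n)$ for all large $n$,
then $y$ is the right half of a point outside $G$.
\item If $P$ is computable, $M$ is optimal, and
$M(y_1^n)\le\beta P(y_1^n)$ for a constant $\beta$ and all large $n$,
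then $y$ is the right half of a $1$-$P$-random point.
\end{enumerate}
\end{Proposition}
\begin{proof}
The sets $[y_1^n]\setminus G$ are compact, nested, and nonempty, which
proves the first claim. For the second, let $(G_j)$ be a universal
Martin-L\"of test. Function
$\sigma\mapsto\frac12\sum_{j\ge1}jP(G_j\cap[\sigma])$ is a left-c.e.\
semimeasure, so it is at most a constant times $M$. Hence the first claim
applies to $G_j$ with $j$ large.
\end{proof}

\section{Main results}
\label{secMain}

We first bound the error rate for all left-c.e.\ universal codes. Then we
show that no optimal semimeasure admits a better bound.

\subsection{Left-c.e.\ universal coding}
\label{secCoding}

A left-c.e.\ probability measure is computable. To relax the definition
of a universal measure from \cite{DS}, we must therefore admit
semimeasures.

\begin{Definition}[universal semimeasure]
A left-c.e.\ semimeasure $R$ is $1$-universal if
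$-\frac1n\log R(X_1^n)\to h_P$ on all $1$-$P$-random points of all
stationary ergodic measures $P$.
\end{Definition}

\begin{Proposition}[folklore]
\label{propOptimal}
Every optimal semimeasure $M$ is $1$-universal and satisfies
$-\log[M(\sigma a)/M(\sigma)]\le2\log(|\sigma|+2)+O(1)$.
\end{Proposition}
\begin{proof}
Since $M$ dominates the PPM measure, which is computable and
$1$-universal \cite{DS}, its upper coding rate is at most $h_P$. Events
$(M(X_1^n)>n^2P(X_1^n))$ are uniformly $s$-c.e.\ and have probabilities
at most $n^{-2}$. By Proposition \ref{propKnown}, the lower coding rate
is thus at least $h_P$. Next, let $Q_n(w):=M(w)$ for $|w|\le n$ and
$Q_n(w):=M(w_1^n)D^{n-|w|}$ otherwise. The inequality holds because $M$
dominates $\sum_{n\ge0}(n+2)^{-2}Q_n$.
\end{proof}

Normalizing the conditional probabilities of $M$ gives an almost surely
universal measure that satisfies (\ref{Condition}) and induces the same
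predictors. The argument of \cite{DS}, with this measure and the
predictor put into the oracle, shows that their error rate is $u_P$
almost surely.

\subsection{An upper bound for induced predictors}
\label{secUpper}

A guess can be wrong only if the observed symbol has no more mass than
one of its rivals. The ratio $R/P$ is then at most about $\vartheta$
times the largest values that it takes nearby. We will show that the
frequency of such positions is at most the mean of $\vartheta$.

For a semimeasure $Q$ and $\beta,\epsilon>0$, call a string $w$
\emph{$\beta$-heavy} if $Q(wa)>\beta[P(wa)+\epsilon P(w)]$ for some
$a\in\X$.

\begin{Proposition}[Ville inequality for heavy strings]
\label{propVille}
Let $W$ be the set of minimal $w\succeq\sigma$ with $Q(w)>\beta P(w)$.
Then $P([W])\le Q(\sigma)/\beta$. Moreover, the points of $[\sigma]$ for
which at least $K$ strings $X_1^j$, $j\ge|\sigma|$, are $\beta$-heavy
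have total probability at most
\[
\Big(1+\frac1{K\epsilon}\Big)\frac{Q(\sigma)}{\beta}.
\]
\end{Proposition}
\begin{proof}
The first claim follows from $\sum_{w\in W}Q(w)\le Q(\sigma)$. A heavy
$w\succeq\sigma$ with no prefix in $W$ has a child $wa\in W$ with
$Q(wa)>\beta\epsilon P(w)$. Hence the probabilities of all such $w$ sum
to at most $Q(\sigma)/(\beta\epsilon)$. Apply the Markov inequality to
the number of heavy strings along a point outside $[W]$.
\end{proof}

We will use this bound for all approximations $R_t$ at once. The events
concerned increase with $t$. Consequently, their union over all $t$ with
$R_t(\sigma)<c$ obeys the same bound with $c$ in place of $Q(\sigma)$.

\begin{Proposition}[local maxima]
\label{propFlat}
Let $R$ be a $1$-universal left-c.e.\ semimeasure, $P$ be stationary
ergodic, and $x$ be $1$-$(s,P)$-random. Put $m_n:=R(x_1^n)/P(x_1^n)$. For
every $k\ge1$,
\[
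\limsup_{N\to\infty}\frac1N\sum_{n=1}^N
\Big[\max_{|j-n|\le k}\log m_j-\log m_n\Big]\le46.
\]
\end{Proposition}
\begin{proof}
By the effective SMB theorem, $\log m_n=o(n)$. Fix $0\le n_0<k$ and put
\begin{gather*}
n_i:=n_0+ik,\qquad \ell_i:=\lfloor\log m_{n_i}\rfloor,\qquad
\ell_i^*:=\max_{n_i\le j\le n_{i+1}}\lfloor\log m_j\rfloor,\\
r_i:=\ell_i^*-\ell_i\ge0,\qquad d_i:=\ell_i^*-\ell_{i+1}\ge0.
\end{gather*}
Sums below run over $i<I$. For large $I$ we have
$\sum d_i\le\sum r_i+I$.

Keep $\ell_0$ fixed. Any list of nonnegative integers $(r_i,d_i)_{i<I}$
determines numbers $\ell_i,\ell_i^*$. Associate with it the $s$-c.e.\
event that for each $i<I$ there are $t$ and $j\in[n_i,n_{i+1}]$ with
\[
R_t(X_1^{n_i})<2^{\ell_i+1}P(X_1^{n_i}),\qquad
R_t(X_1^j)>2^{\ell_i^*-1}P(X_1^j).
\]
The point $x$ lies in the event associated with its own list. By
Proposition \ref{propVille} and successive conditioning, the event has
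probability at most $4^I2^{-\sum r_i}$. If $\sum r_i\ge22I$ and
$\sum d_i\le\sum r_i+I$, then
\[
2^{-\sum r_i}\le2^{-7I}\,2^{-\sum(r_i+d_i)/3}.
\]
Since $\sum_{r\ge0}2^{-r/3}<5$, the union of the events over all such
lists has probability at most $(100/128)^I$. By the effective
Borel-Cantelli lemma, the list of $x$ satisfies $\sum r_i<22I$ and
$\sum d_i<23I$ for large $I$. The bracket at $n=n_i$, $i\ge1$, is at most
$r_i+d_{i-1}+1$. Summing over $i$ and $n_0$ gives the claim.
\end{proof}

What matters is that the constant does not depend on $k$.

\begin{Theorem}[left-c.e.\ induced prediction]
\label{theoUpper}
Let $f$ be induced by a $1$-universal left-c.e.\ semimeasure $R$. For
every stationary ergodic $P$, on $1$-$P$-random points we have
\[
\limsup_{N\to\infty}\err_N(f)\le u_P+v_P.
\]
\end{Theorem}
\begin{proof}
Let $x$ be $1$-$(s,P)$-random and fix a rational $\epsilon\in(0,1)$. Put
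\[
b_n:=\max_{a}\frac{R(x_1^{n-1}a)}{P(x_1^{n-1}a)+\epsilon P(x_1^{n-1})},
\qquad
\vartheta'(\sigma a):=\vartheta(\sigma a)+\frac{\epsilon}{P(a|\sigma)}.
\]
Suppose that $a:=f(x_1^{n-1})\ne x_n$ and write $p:=P(\cdot|x_1^{n-1})$.
Then $R(x_1^n)\le R(x_1^{n-1}a)$ and
$\min\{p(x_n),p(a)\}\le\min\{p(x_n),p_{(2)}\}$. By (\ref{Theta}), an
error at position $n$ therefore implies
\begin{align}
\label{ErrorLow}
m_n\le b_n\vartheta'(x_1^n).
\end{align}

\emph{Step 1: a slowly varying majorant of $b_n$.} Let $c_n$ be the
integer with $(1+\epsilon)^{c_n}<b_n\le(1+\epsilon)^{c_n+1}$. We have
\[
m_nP(x_n|x_1^{n-1})/2\le b_n\le m_{n-1}/\epsilon.
\]
By Proposition \ref{propFlat} and the effective SMB theorem, there is an
integer $A\ge1$ such that for every $k$ and all large $N$,
\begin{align}
\label{FlatC}
\sum_{n=1}^N\Big[\max_{|j-n|\le k}c_j-c_n\Big]\le AN.
\end{align}
Taking $k=1$ gives $\sum_{n<N}|c_{n+1}-c_n|\le2AN$.

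Choose integers $K\ge\epsilon^{-2}$ and $J\ge KA/\epsilon$. Let $k_0:=1$.
For $i<J$, put $r_i:=(K+1)k_i$ and take a multiple $k_{i+1}$ of $k_i$ so
large that
\begin{align}
\label{Scales}
k_{i+1}\ge Kk_i/\epsilon,\qquad
[6(2Ak_{i+1}+1)]^{1/k_{i+1}}\le\exp(\epsilon^2/r_i).
\end{align}
It suffices to consider large multiples $N$ of $k_J$. Cut
$\{1,\ldots,N\}$ into consecutive blocks of length $k_i$, and let $z_n^i$
be the maximum of $c_j$ over the block containing $n$. These integers
are nondecreasing in $i$, and $\sum_n(z_n^J-z_n^0)\le AN$ by
(\ref{FlatC}). So for some $i<J$, depending on $N$, we have
$z_n^i\ne z_n^{i+1}$ for at most $\epsilon N/K$ positions. Write
$z_n:=z_n^{i+1}$.

For all but $2\epsilon N$ positions $n$, the $K$ blocks of length $k_i$
that follow the block of $n$ lie in the same block of length $k_{i+1}$ as
$n$, and each has maximum $z_n$. For these $n$, with
$\beta:=(1+\epsilon)^{z_n}$,
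\begin{align}
\label{Witness}
b_n\le(1+\epsilon)\beta,\qquad
\#\{j\in[n,n+r_i]:x_1^j\text{ is $\beta$-heavy for }R\}\ge K.
\end{align}

\emph{Step 2: a test for all majorants.} For an integer $z$ and
$\beta:=(1+\epsilon)^z$, let $E_n^i(z)$ be the event that for some $t$,
\[
R_t(X_1^n)<(1+\epsilon)^2\beta\,\vartheta'(X_1^n)P(X_1^n)
\]
and at least $K$ strings $X_1^j$, $j\in[n,n+r_i]$, are $\beta$-heavy for
$R_t$. These events are uniformly $s$-c.e. By Proposition
\ref{propVille},
\[
P(E_n^i(z)|X_1^n)\le\min\{1,(1+\epsilon)^3\vartheta'(X_1^n)\}
\le g_n(X_1^n):=\min\{1,\vartheta'(X_1^n)\}+7\epsilon.
\]
If (\ref{ErrorLow}) and (\ref{Witness}) hold, then $x\in E_n^i(z_n)$.

The sequence $(z_n)$ is constant on $H:=N/k_{i+1}$ blocks, and its
successive values form a subsequence of $(c_n)$. So $|z_1-c_1|$ and the
absolute values of its jumps sum to at most $2AN$. With $c_1$ fixed, the
number of integer sequences that are constant on these blocks and obey
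this bound is at most
\[
2^H\binom{2AN+H}{H}\le[6(2Ak_{i+1}+1)]^H\le\exp(\epsilon^2N/r_i).
\]
Take the union of the events in (\ref{Azuma}), with $E_n=E_n^i(z_n)$,
over all $i<J$ and all these sequences. It is $s$-c.e.\ uniformly in $N$
and has probability at most $\sum_{i<J}\exp(-\epsilon^2N/r_i)$. Hence $x$
avoids it for large $N$, and
\[
\err_N(f)\le\frac1N\sum_{n=1}^N\min\{1,\vartheta'(x_1^n)\}+10\epsilon.
\]
Function $\min\{1,\vartheta(p,a)+\epsilon/p(a)\}$, taken to be $1$ when
$p(a)=0$, is continuous. By Proposition \ref{propFreq} and (\ref{Theta}),
the last average converges to at most $u_P+v_P+D\epsilon$. Let
$\epsilon\to0$.
\end{proof}

\subsection{Filling a cylinder}
\label{secFill}

In this subsection and the next, $P$ is a computable stationary ergodic
measure with $h_P>0$, $M$ is an optimal semimeasure, $f$ is induced by
$M$, and $1/\epsilon\ge2$ is an integer. We will look for a constant
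$\beta$ and a c.e.\ set $V$ such that $M(w)$ is close to
$\beta P([w]\cap[V])$ along a tree that branches enough to let us
contradict $f$.

We begin with the parameters. By the ergodic theorem and $h_P>0$, we have
$\pi_k(X_1^k)\to0$ almost surely. Hence
\begin{align}
\label{Diffuse}
\max_{w\in\X^k}P(w)\le\mean\max_w\pi_k(w)
\le\big[\mean\pi_k(X_1^k)\big]^{1/2}\to0.
\end{align}
In particular, a cylinder of positive measure can be effectively divided
in approximately any given proportion.

Let $q$ be a distribution on $\X^k$ and $w\in\X^k$. Call $(q,w)$
\emph{regular} if $q(w)<\epsilon$ and there are $w'<w<w''$, in the
lexicographic order, with $q(w')>\delta$ and $q(w'')>\delta$. This is an
open condition. As $\delta\to0$, the probability that $(\pi_k,X_1^k)$ is
not regular decreases to at most
$P(\pi_k(X_1^k)\ge\epsilon)+2\mean\max_w\pi_k(w)$. So we can fix $k$,
then $L:=2k/\epsilon$, and then a rational $\delta>0$ such that
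\begin{align}
\label{Parameters}
P\big((\pi_k,X_1^k)\text{ is not regular}\big)<\epsilon^2/2,\qquad
\delta\le\epsilon^2D^{-2L}.
\end{align}
Call a length $n$ \emph{ordered} if $(n\bmod L)<2k$. Ordered lengths have
density $\epsilon$.

\begin{Definition}[accessible strings]
Let $V$ be a set of extensions of $\rho$. A string $\sigma\succeq\rho$ is
accessible if it has no prefix in $V$ and $\sigma_1^ja\in V$ for every
ordered $j$ with $|\rho|\le j<|\sigma|$ and every $a<\sigma_{j+1}$.
\end{Definition}

Thus a string of ordered length has at most one accessible child.

Fix an integer $l\ge1$ and put $\zeta:=\delta^l(1-\delta)^l$. A
\emph{forward event} is an event $[W]$ with $W$ a c.e.\ set of strings.
The procedure $\Fill(\tau,B,U)$ receives a string $\tau$ with
$P(\tau)>0$, a computable real $B>0$, and a forward event $U$. It
enumerates a prefix-free set $O$ of extensions of $\tau$. To
\emph{release} a finite union $C$ of cylinders $[w]$ means to add to $O$
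finitely many strings whose cylinders partition $C\setminus[O]$. In the
next subsection we will arrange that $M\ge BP$ on $O$.

The procedure makes the recursive call $F_l(\tau,\delta^lB/2)$. A call
$F_j(\rho,\beta)$ has \emph{rank} $j$ and \emph{target} $\beta P(\rho)$.
Its purpose is to push $M(\rho)$ above the target.

The call $F_0(\rho,\beta)$ releases a set $C\subseteq[\rho]$ with
$\beta/B<P(C|\rho)<2\beta/B$ and returns.

A call $F_j(\rho,\beta)$ with $j\ge1$ keeps its own finite set $V$,
initially empty, and returns when $\rho\in V$. Write
$\nu(w):=\beta P([w]\cap[V])$. In round $t=1,2,\ldots$, it looks for the
first accessible $\sigma$ with $|\sigma|\le t$, in the
length-lexicographic order, for which one of the following conditions can
be verified. It uses $M_t$, the current $O$, and precision $2^{-t}$.
\begin{itemize}
\item[(a)] String $\sigma$ has a prefix in $O$, or
$M(\sigma)>\beta P(\sigma)$. Then $\sigma$ is added to $V$.
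\item[(b)] Length $|\sigma|$ is ordered, $\sigma a$ is accessible, some
$a'>a$ has $P(\sigma a')>\delta P(\sigma)$, and
\[
M(\sigma a)>\nu(\sigma a)+\delta\beta P(\sigma).
\]
Then $F_{j-1}$ is called at $\sigma a'$ with target
$(1-\delta)\beta P([\sigma]\setminus[V])$. When it returns, $\sigma$ is
added to $V$.
\end{itemize}
In (b), the cylinder $[\sigma a']$ is disjoint from $[V]$, since no
extension of $\sigma a'$ has been accessible so far. The new parameter
$\beta$ is therefore positive, and it is at most $1/\delta$ times the old
one. Thus $\beta\le B/2$ in all calls, and calls of rank $0$ always
return. Two more rules run in parallel with the calls.
\begin{itemize}
\item[(c)] For each call of positive rank, enumerate a prefix-free set
$V'$ of extensions of members of $V$ with $[V']=[V]$. For each $w\in V'$
with $P(w)>0$, release a set $C\subseteq[w]$ with $\zeta<P(C|w)<2\zeta$.
\item[(d)] Release $[w]$ for each $w\succeq\tau$ with
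$P(U\cap[w])>\zeta\delta P(w)/2$.
\end{itemize}
Rules (c) and (d) are needed only for weak 2-randomness.

\begin{Proposition}[cost of filling]
\label{propCost}
At any moment, with $U'$ the part of $U$ used so far,
\[
P([O])\le(2l+1)\zeta P(\tau)+\frac{2P(U'\cap[\tau])}{\zeta\delta}.
\]
\end{Proposition}
\begin{proof}
Within one call, the sets $[\sigma]\setminus[V]$ at successive uses of
(b) are disjoint. So the targets of its subcalls sum to at most
$1-\delta$ times its own target, and the subcalls work in disjoint
cylinders. Hence the targets of rank $0$ sum to at most
$\zeta BP(\tau)/2$, and these calls release measure at most
$\zeta P(\tau)$. Calls of equal rank work in disjoint cylinders, so (c)
releases at most $2\zeta P(\tau)$ per rank. Summing over the minimal
strings in (d) gives the last term.
\end{proof}

\begin{Proposition}[unfinished filling]
\label{propStall}
Suppose that $M(o)\ge BP(o)$ for all $o\in O$, but
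$M(\tau)\le\delta^lBP(\tau)/2$. Then there is a $1$-$P$-random point
$x\in[\tau]$ such that:
\begin{enumerate}
\item $\liminf_N\err_N(f)\ge u_P+v_P-6\epsilon$ on $x$;
\item for infinitely many $n$, some $o\in O$ extends $x_1^n$ and
satisfies $P(U\cap[o])<P(o)/2$.
\end{enumerate}
\end{Proposition}
\begin{proof}
\emph{Step 1: the calls are correct.} Call a string \emph{clear} if it
has no proper prefix in the final set $O$. For clear $w$, the hypothesis
gives
\begin{align}
\label{Released}
M(w)\ge BP([w]\cap[O]).
\end{align}
We claim that $M(\sigma)>\beta P(\sigma)$ for every clear $\sigma\in V$,
and that $M(\rho)>\beta P(\rho)$ whenever a call returns at a clear
$\rho$. For rank $0$ this follows from (\ref{Released}). For positive
ranks we use induction on the rank and then on the round.

Members of $O$ satisfy $M>\beta P$, since $\beta<B$ and $M>0$. If the
claim holds for the current $V$, then summing over the minimal members of
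$V\cup O$ yields
\begin{align}
\label{Credit}
M(w)\ge\nu(w)\quad\text{if $w$ has no proper prefix in }V\cup O.
\end{align}
Move (a) preserves the claim. In move (b), we may assume that $\sigma$
has no prefix in $O$, so that its children are clear. Use the condition
in (b) for $\sigma a$, the inductive hypothesis for $\sigma a'$, and
(\ref{Credit}) for the other children. Since $\nu(\sigma a')=0$, we get
\[
M(\sigma)>\nu(\sigma)+\delta\beta P(\sigma)
+(1-\delta)\beta P([\sigma]\setminus[V])\ge\beta P(\sigma).
\]

\emph{Step 2: the point.} String $\tau$ is clear, so the top call never
returns. Take a call $F_j(\rho,\beta)$ of least rank that never returns.
Then $j\ge1$ and the call performs infinitely many rounds. Let $V_t$ be
its set after round $t$. From now on, $V:=\bigcup_tV_t$, and $\nu$ and
accessibility refer to this set unless a round is specified.

An accessible string is accessible in all late rounds. Each string is
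added at most once, so neither (a) nor (b) can be verified for it in all
late rounds. Therefore each accessible $\sigma$ has no prefix in $O$ and
satisfies $M(\sigma)\le\beta P(\sigma)$. Moreover, since
$V_t\subseteq V$,
\begin{align}
\label{NoExcess}
M(\sigma a)-\nu(\sigma a)\le\delta\beta P(\sigma)
\end{align}
whenever $\sigma a$ is accessible, $|\sigma|\ge|\rho|$ is ordered, and
$P(\sigma a')>\delta P(\sigma)$ for some $a'>a$.

String $\rho$ is accessible. By Step 1, an accessible string has a child
outside $V$, and the least such child is accessible. Starting from
$\rho$, repeatedly pass to an accessible child, choosing one not
predicted by $f$ whenever possible. By Proposition \ref{propLift}, the
resulting sequence is the right half of a $1$-$P$-random point $x$.
Applying (\ref{Credit}) to the siblings of $x_1^{n+1}$ shows that
$M(x_1^n)-\nu(x_1^n)$ is nonincreasing for $n\ge|\rho|$.

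\emph{Step 3: $M$ is close to $\nu$ at most positions.} Call a block
$[qL,(q+1)L)$, $q\in\mathbb{N}$, \emph{good} if for one of its first $k$
positions $i$ the pair
$(P(X_{i+1}^{i+k}=\cdot\,|x_1^i),x_{i+1}^{i+k})$ is regular. By
Proposition \ref{propFreq} and (\ref{Parameters}), the other blocks have
upper density at most $(L/k)\epsilon^2/2=\epsilon$. For such an
$i\ge|\rho|$, the lengths $i,\ldots,i+k-1$ are ordered, and regularity
has three consequences:
\begin{itemize}
\item[(G1)] $\prod_{j=i}^{i+k-1}P(x_{j+1}|x_1^j)<\epsilon$;
\item[(G2)] (\ref{NoExcess}) applies to $\sigma a=x_1^{j+1}$ for some
$j\in[i,i+k)$, namely where $x_1^iw''$ branches off from $x$;
\item[(G3)] $P([V]|x_1^i)>\delta$, because $x_1^iw'$ has a prefix in $V$.
\end{itemize}
Call a position $n\ge|\rho|+2L$ \emph{fine} if both blocks adjacent to
its own are good and $P(x_1^n)>(\delta/\epsilon)P(x_1^{n-2L})$. By
Proposition \ref{propFreq} for strings of length $2L$, the remaining
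positions have upper density at most
$2\epsilon+D^{2L}\delta/\epsilon\le3\epsilon$. For fine $n$, (G2) in the
preceding block and the monotonicity from Step 2 give
\begin{align}
\label{Imitation}
M(x_1^n)\le\nu(x_1^n)+\delta\beta P(x_1^{n-2L})
\le\beta P(x_1^n)\big[P([V]|x_1^n)+\epsilon\big].
\end{align}

\emph{Step 4: counting correct guesses.} Suppose that $n$ is fine, $n-1$
is not ordered, and $f(x_1^{n-1})=x_n$. By the choice of $x$, all strings
$x_1^{n-1}a$ with $a\ne x_n$ are in $V$. They are clear, so
\[
M(x_1^n)\ge\max_{a\ne x_n}M(x_1^{n-1}a)
>\beta\max_{a\ne x_n}P(x_1^{n-1}a)
\ge\beta P(x_1^n)\vartheta(x_1^n).
\]
With (\ref{Imitation}), this gives
$P([V]|x_1^n)>\vartheta(x_1^n)-\epsilon$. By (G1) in the following block,
$x$ then belongs to the c.e.\ event $E_n\subseteq[\rho]$ on which, for
some $t$,
\begin{gather}
\label{TestA}
P([V_t]|X_1^n)>\vartheta(X_1^n)-\epsilon,\qquad
X_1^{n+2L}\text{ has no prefix in }V_t,\\
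\label{TestB}
\prod_{\substack{n\le j<n+2L\\ j\text{ ordered}}}P(X_{j+1}|X_1^j)<\epsilon.
\end{gather}
(For $n<|\rho|$ let $E_n$ be empty.) We claim that
\begin{align}
\label{TestBound}
P(E_n|X_1^n)\le1-\vartheta(X_1^n)+2\epsilon.
\end{align}
Given $X_1^n$, it suffices to consider the least $t$ satisfying the
inequality in (\ref{TestA}). The extensions of length $n+2L$ whose
cylinders miss $[V_t]$ have conditional probability at most
$1-\vartheta(X_1^n)+\epsilon$ in total. Any other extension allowed by
(\ref{TestA}) is a proper prefix of a member of $V_t$, and hence is
accessible with respect to $V_t$. These extensions do not branch at
ordered lengths. So the products of their conditional probabilities over
the other lengths sum to at most $1$, and by (\ref{TestB}) they
contribute at most $\epsilon$. This proves (\ref{TestBound}).

By Proposition \ref{propAzuma}, the effective Borel-Cantelli lemma,
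Proposition \ref{propFreq}, and (\ref{Theta}), the positions with
$x\in E_n$ have upper density at most $1-u_P-v_P+2\epsilon$. The
positions excluded at the start of this step have upper density at most
$4\epsilon$. The first claim follows.

\emph{Step 5: released strings near $x$.} For $n\ge|\rho|$, we have
$0<M(x_1^n)\le\beta P(x_1^n)$, so by (\ref{Released}) the cylinder
$[x_1^n]$ is not covered by $[O]$. Rule (d) gives
$P(U|x_1^n)\le\zeta\delta/2$. By (G3) and rule (c), we have
$P([O]|x_1^n)>\zeta\delta$ for infinitely many $n$. Averaging over the
members of $O$ that extend $x_1^n$ proves the second claim.
\end{proof}

\subsection{Repeating the construction}
\label{secTrials}

We now secure the hypotheses of Proposition \ref{propStall}. A weakly
2-random point will have to pass through infinitely many unfinished
fillings, whereas optimality of $M$ gives us only a fixed budget. We will
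therefore use the same mass repeatedly. Put
\[
\theta:=\frac{\delta^l}{2l^3},\qquad
\gamma:=(2l+5)\zeta,\qquad
\eta:=\zeta^2\delta,
\]
and consider only $l$ so large that $\gamma\le\theta/10$. Let
$U_1,U_2,\ldots$ be an effective list of all forward events, each
repeated infinitely often. For $P(\sigma)>0$, let $\hat P(\sigma)$ be an
effectively found rational number in $[P(\sigma),2P(\sigma)]$.

We describe a computable process that starts with a unit of mass at
$\lambda$ and moves mass only from strings to their extensions. The work
is done by \emph{agents}, whose computations are dovetailed. An agent has
a base $\xi\in\X^*$ and a density $\alpha>0$, and it starts with mass
$\alpha P(\xi)$ at $\xi$. It is either \emph{principal} or an
\emph{assistant}. A principal agent, its assistants, their assistants,
and so on form a \emph{team}. The first agent is principal, with base
$\lambda$ and density $1$.

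Each agent keeps a finite set of \emph{free} strings $\sigma$, each
carrying mass $\alpha P(\sigma)$. Initially only $\xi$ is free. Once
$P(\sigma)>0$ is verified, a free string $\sigma$ ceases to be free and
the agent looks for the least $i\in\{1,\ldots,|\sigma|\}$ such that:
\begin{itemize}
\item it has never started an $i$-trial at a prefix of $\sigma$;
\item the values of $\hat P$ at $\sigma$ and at its running $i$-trials
sum to at most $2^{-i-1}\gamma\hat P(\xi)$.
\end{itemize}
If there is no such $i$, the children $\sigma a$ receive masses
$\alpha P(\sigma a)$ and become free. Otherwise the agent starts an
$i$-trial at $\sigma$.

An \emph{$i$-trial at $\sigma$} finds pairwise incomparable extensions
$\xi^*,\tau_1,\ldots,\tau_r$ of $\sigma$, all of positive measure, with
$\sum_jP(\tau_j)>P(\sigma)/2$. It runs all procedures
$\Fill(\tau_j,\alpha/l^3,U_i)$. Each string $o$ that they enumerate
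receives mass $\alpha P(o)$ from $\sigma$ and becomes the base of an
assistant of density $\alpha$. The trial can end in two ways. In both,
its assistants are stopped, together with all their trials and
assistants.
\begin{itemize}
\item \emph{Dismissal.} Before using a finite part $U'$ of $U_i$, the
trial verifies either $P(U'|\sigma)<2\eta$ or $P(U'|\sigma)>\eta$. In the
latter case it ends. The part of $[\sigma]$ that the team has not
abandoned is divided into cylinders $[w]$ of a common length greater than
$|\sigma|$. Each $w$ receives mass $\alpha P(w)$ and becomes a free
string of the agent.
\item \emph{Success.} The trial ends if it verifies that
$M(\tau_j)>\theta\alpha P(\tau_j)$ for all $j$. The team then
\emph{abandons} $[\sigma]$. Mass $(1-\gamma)\alpha P(\sigma)$ moves from
$\sigma$ to $\xi^*$ and becomes the starting mass of a new principal
agent with base $\xi^*$. Principal agents are never stopped.
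\end{itemize}
A trial that runs forever is called \emph{lasting}.

The required mass is always available. By Proposition \ref{propCost}, a
trial releases measure at most $\gamma P(\sigma)$, which justifies the
move at a success. As for a dismissal, the part of $[\sigma]$ not
abandoned is at every moment partitioned into finitely many sets $C$ of
two kinds. These are the cylinders of free strings of the assistants
involved, and the unreleased parts of the running trials involved,
including the trial at $\sigma$. For each $C$, mass $\alpha P(C)$ lies at
the corresponding free string or at the string of the corresponding
trial. It can thus be moved as prescribed.

Let $\mu_l(w)$ be the limit in time of the total mass lying at extensions
of $w$. The functions $\mu_l$ are uniformly left-c.e.\ semimeasures. Since
$M$ dominates $\sum_l\mu_l/(l(l+1))$, we can fix $l$ such that
$M\ge l^{-3}\mu_l$. Then every string $o$ enumerated in a trial of an
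agent of density $\alpha$ satisfies $M(o)\ge(\alpha/l^3)P(o)$. In a
lasting trial, some $\tau_j$ has $M(\tau_j)\le\theta\alpha P(\tau_j)$.
Hence
\begin{align}
\label{Lasting}
\text{Proposition \ref{propStall} applies to some procedure of each
lasting trial.}
\end{align}

\begin{Proposition}[a surviving team]
\label{propTeam}
There is a principal agent, with base $\xi$, such that the union $Z$ of
the cylinders abandoned by its team satisfies $P(Z|\xi)<1-\gamma$.
\end{Proposition}
\begin{proof}
Let $\kappa$ be the infimum of $M(\xi)/(\alpha P(\xi))$ over all
principal agents. The first agent shows that $\kappa\le1$. A successful
trial at $\sigma$ has
\[
M(\sigma)\ge\sum_jM(\tau_j)+M(\xi^*)
\ge[\theta/2+(1-\gamma)\kappa]\,\alpha P(\sigma).
\]
Suppose that the claim fails. For each team, sum this inequality over the
minimal strings at which it had a success. We obtain
\[
\kappa\ge(1-\gamma)[\theta/2+(1-\gamma)\kappa]
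\ge\theta/4+(1-2\gamma)\kappa.
\]
Thus $\kappa\ge\theta/(8\gamma)>1$, a contradiction.
\end{proof}

Fix this team. Its set $Z$ is a forward event.

\begin{Proposition}[lasting trials]
\label{propTrial}
Consider an agent of this team that is never stopped, with base $\xi$.
Let $U\supseteq Z$ be a forward event with
$P(U\cap[\xi])<(1-\gamma)P(\xi)$. Then the agent has a lasting $i$-trial
with $U_i=U$.
\end{Proposition}
\begin{proof}
All trials below are those of this agent. Its lasting trials cover
measure at most $\sum_i2^{-i}\gamma P(\xi)=\gamma P(\xi)$. By the L\'evy
zero-one law, there is a point $y\in[\xi]\setminus U$ outside all of them
such that $P(y_1^n)>0$ for all $n$ and $P(U|y_1^n)\to0$. Since
$y\notin Z$, every trial at a string $y_1^n$ is dismissed. Hence
infinitely many strings $y_1^n$ become free.

Choose $i$ with $U_i=U$ so large that $P(U|y_1^n)<\eta$ for $n\ge i$. An
$i$-trial at a string $y_1^n$ could not be dismissed, so none is started.
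Suppose that no $i$-trial is lasting. The $i$-trials occupy disjoint
cylinders and each of them ends, so the total measure of the running ones
tends to zero with time. Also $P(y_1^n)\to0$ by (\ref{Diffuse}). Thus $i$
meets both starting conditions for all sufficiently long free strings
$y_1^n$. Each smaller index is chosen at most once along $y$, so $i$ is
eventually chosen, a contradiction.
\end{proof}

\subsection{The exact worst-case error rate}
\label{secExact}

It remains to put the pieces together.

\begin{Theorem}[errors of optimal semimeasures]
\label{theoLower}
Let $P$ be a computable stationary ergodic measure, let $f$ be induced by
an optimal semimeasure, and let $c<u_P+v_P$. Then:
\begin{enumerate}
\item $\liminf_N\err_N(f)>c$ on some $1$-$P$-random point;
\item $\limsup_N\err_N(f)>c$ on some weakly $2$-$P$-random point.
\end{enumerate}
\end{Theorem}
\begin{proof}
If $h_P=0$, then $c<0$ and there is nothing to prove. Otherwise, carry
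out the above construction with $7\epsilon<u_P+v_P-c$. Proposition
\ref{propTrial}, applied to the principal agent and $U=Z$, provides a
lasting trial. By (\ref{Lasting}), this proves the first claim.

For the second, list as $\mathcal{N}_1,\mathcal{N}_2,\ldots$ the countably
many null sets in the definition of weak $2$-randomness. We choose, not
effectively, strings $\xi_0\prec\xi_1\prec\cdots$ and forward events
$Z=W_0\subseteq W_1\subseteq\cdots$. Each $\xi_j$ will be the base of an
agent of our team that is never stopped, and will satisfy
\begin{align}
\label{Invariant}
P(W_j\cap[\xi_j])<(1-\gamma)P(\xi_j).
\end{align}
Let $\xi_0$ be the base of the principal agent.

Given $\xi_{j-1}$ and $W_{j-1}$, apply Proposition \ref{propTrial} with
$U=W_{j-1}$. By (\ref{Lasting}) and both claims of Proposition
\ref{propStall}, the resulting trial enumerates a string
$\xi_j\succ\xi_{j-1}$ with two properties. First,
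$P(W_{j-1}\cap[\xi_j])<P(\xi_j)/2$. Second, the error rate of $f$ on some
prefix of $\xi_j$ of length at least $j$ exceeds $u_P+v_P-7\epsilon$. The
assistant based at $\xi_j$ is never stopped. Take a c.e.\ event
$G_j\supseteq\mathcal{N}_j$ with $2^{j+1}P(G_j)<P(\xi_j)/4$ and put
\[
W_j:=W_{j-1}\cup\bigcup\big\{[w]:P(G_j\cap[w])>2^{-j-1}P(w)\big\}.
\]
The added set has measure at most $2^{j+1}P(G_j)$. Hence
$P(W_j|\xi_j)<3/4$, which gives (\ref{Invariant}).

Let $y\in\X^{\mathbb{N}}$ extend all $\xi_j$. By (\ref{Invariant}), no
cylinder $[y_1^n]$ is null or contained in any $W_j$. Therefore
\[
P\Big(\bigcup_{j\ge1}G_j\,\Big|\,y_1^n\Big)\le\sum_{j\ge1}2^{-j-1}=\frac12
\quad\text{for all }n.
\]
By Proposition \ref{propLift}, $y$ is the right half of a point outside
all $G_j$. This point is weakly $2$-$P$-random, and its upper error rate
is at least $u_P+v_P-7\epsilon>c$.
\end{proof}

\begin{Theorem}[exact worst-case rate]
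\label{theoExact}
Let $P$ be a computable stationary ergodic measure and let $f$ be induced
by an optimal semimeasure. Write $\mathcal{R}_1$ and $\mathcal{R}_2$ for
the sets of $1$-$P$-random and weakly $2$-$P$-random points. Then
\begin{align*}
u_P+v_P
&=\sup_{\mathcal{R}_1}\liminf_{N\to\infty}\err_N(f)
=\sup_{\mathcal{R}_1}\limsup_{N\to\infty}\err_N(f)\\
&=\sup_{\mathcal{R}_2}\limsup_{N\to\infty}\err_N(f).
\end{align*}
For a binary alphabet, the common value is $2u_P$. Moreover,
$\err_N(f)\to u_P$ holds on all of $\mathcal{R}_1$, or on all of
$\mathcal{R}_2$, if and only if $h_P=0$.
\end{Theorem}
\begin{proof}
The equalities follow from Proposition \ref{propOptimal} and Theorems
\ref{theoUpper} and \ref{theoLower}, since
$\mathcal{R}_2\subseteq\mathcal{R}_1$. If $h_P>0$, then $v_P>0$. If
$h_P=0$, then $u_P=v_P=0$.
\end{proof}

Thus no version of Solomonoff's predictor has the convergence property
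required of $1$-universal or weakly $2$-universal predictors in
\cite{DS}, although the computable PPM predictor has it. We have not
determined how small the error rate of Solomonoff's predictor can be on
a $1$-random point. In particular, we do not know whether it can fall
below $u_P$, or whether the answer depends on the choice of the optimal
semimeasure.

\end{document}
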